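\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Limits on the Power of Tests for Nonlinearity in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power available to a test for nonlinearity is determined when the test must hold its level over linear processes of arbitrary order. Suppose first that the coefficients of the linear filter are summable with weight $l^s$ at lag $l$. The smallest detectable joint cumulant, of order $i$ in one innovation and order $j$ in a later one, is shown to be of exact order $n^{-1/2}+n^{-s(j+\min(i,j))}$. The three nonlinear blocks of the mixed portmanteau statistic of Mahdi and Fisher therefore admit root-$n$ power down to three different thresholds, $s=1/4$, $1/6$ and $1/8$. One set of residuals attains all of these rates. Suppose next that nothing is assumed about the filter or the innovations. The best limiting power of a level $\alpha$ test against a weakly mixing process with finite variance is then shown to take only two values. It is $\alpha$ on an explicit class of processes and $\min(1,\e\alpha)$ everywhere else. In particular, the $1/\e$ barrier of Bickel and B\"uhlmann is exact.
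\end{abstract}

\noindent\textbf{Keywords:} Generalized correlation; Linear process; Minimax testing; Nonlinear time series; Portmanteau test; Power envelope.

\section{Introduction}

An early decision in the analysis of a stationary series is whether a linear model will do. It is commonly made by fitting an autoregression and applying a portmanteau statistic to the residuals \cite{BP,LB}, to their squares \cite{ML}, or to the cross-correlations between the two \cite{LL,PV}. Mahdi and Fisher \cite{MF} combine these correlations in one determinant. Their aim is a test that is powerful against many kinds of nonlinearity and that keeps its level under skewed or heavy-tailed innovations. Their theory concerns an \textsc{arma} model of given order. In their nonlinear simulations and their applications, as in most practice, the order is chosen from the data and a rejection is read as evidence against linearity itself.

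That reading requires a test that holds its level over linear processes of every order. Results are available at two extremes. When the filter coefficients decay quickly, autoregressive approximation carries over much of the finite-order theory \cite{Berk,Bu,KPP}. When nothing is assumed, Bickel and B\"uhlmann \cite{BB96,BB97} showed that no test of level below $0.36$ (essentially $1/\e$) can have limiting power one. The first kind of result does not say how much decay is needed. The second does not say what power can be attained, or whether larger levels escape the obstruction.

This article answers both questions. Theorem \ref{thm:rate} gives the exact detection rate for each generalized correlation, expressed as a cumulant, under each polynomial decay condition. The rates differ among the blocks of the mixed statistic, and even between the two directions of the cross-correlation. Theorem \ref{thm:envelope} gives the exact limiting power envelope for the unrestricted hypothesis. At the 5\% level it is either 5\% or about 13.6\%, however strong the nonlinearity. At any level of at least $1/\e$, each weakly mixing process with finite variance that is not a limit of linear processes can be detected with power tending to one.

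Section \ref{sec:model} sets out the hypotheses and reviews earlier work. Section \ref{sec:stat} proposes a statistic, derives its distribution and proves that its rates are optimal. Section \ref{sec:envelope} derives the power envelope. Examples are given in Section \ref{sec:examples}, and Section \ref{sec:discussion} discusses the scope of the results.

\section{Time Series Modeling}\label{sec:model}

A stationary series is \emph{linear} if
\begin{equation}\label{eq:linear}
z_t=\mu+\psi(B)\varepsilon_t=\mu+\sum_{l\in\mathbb Z}\psi_l\varepsilon_{t-l},
\end{equation}
where $B$ is the backshift operator, the $\varepsilon_t$ are independent and identically distributed (iid), and the sum converges in probability. Let $\mathcal L$ be the set of all such laws. A test is a measurable function $\varphi(z_1,\dots,z_n)\in[0,1]$. It has level $\alpha$ on a class if $\E_P\varphi\le\alpha$ for every $P$ in the class.

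To describe decay, fix a large constant $M$. For $s>0$, let $\mathcal P(s)$ consist of the processes $z_t=\mu+\psi(B)\varepsilon_t$ with the following two properties. First, $\psi(B)=1+\sum_{l\ge1}\psi_lB^l$ has an inverse $\pi(B)=1+\sum_{l\ge1}\pi_lB^l$, and
\begin{equation}\label{eq:decay}
\sum_{l\ge0}(1+l)^s(|\psi_l|+|\pi_l|)\le M.
\end{equation}
Second, $\{\varepsilon_t\}$ is strictly stationary and uncorrelated, with mean zero, variance at least $1/M$, and
\begin{equation}\label{eq:cum}
\sum_{h_2,\dots,h_r}|\cum(\varepsilon_0,\varepsilon_{h_2},\dots,\varepsilon_{h_r})|\le (Mr)^{Mr},\qquad r\ge2.
\end{equation}
The null class $\mathcal N(s)$ is the part of $\mathcal P(s)$ in which the $\varepsilon_t$ are iid. Nonlinearity at lag $k\ge1$ is measured by
\[
\kappa_{ij}(k)=\cum(\underbrace{\varepsilon_t,\dots,\varepsilon_t}_{i},\underbrace{\varepsilon_{t+k},\dots,\varepsilon_{t+k}}_{j}),\qquad i,j\ge1.
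\]
For $i,j\le2$ this is the covariance of $\varepsilon_t^i$ and $\varepsilon_{t+k}^j$. We write $\kappa_r$ for the $r$th cumulant of $\varepsilon_t$.

A stationary law $Q$ is \emph{weakly mixing} if $k^{-1}\sum_{|h|<k}|\gamma(h)|\to0$ whenever $\gamma$ is the autocovariance function of a square-integrable function of the process. This implies ergodicity. It holds for every stationary function of an iid sequence, and so for the usual \textsc{garch}, bilinear and threshold models.

\subsection{Review of Linearity Tests}

Let $\hat\rho_{ij}(k)$ be the sample correlation between the residual powers $\hat\varepsilon_t^{\,i}$ and $\hat\varepsilon_{t+k}^{\,j}$. Up to finite-sample weights, the portmanteau statistic $Q_{ij}$ is the number of residuals times $\sum_{k\le m}\hat\rho_{ij}^2(k)$. The statistic $Q_{22}$ is due to \cite{ML}, while $Q_{12}$ and $Q_{21}$ are due to \cite{PV}. The statistic $C_m$ of \cite{MF} applies the determinant construction of \cite{PR} to the block matrix of all these correlations. Correlations of higher powers are suggested in \cite{MF} as an extension.

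For filters of infinite order, the standard sieve results assume \eqref{eq:decay} with $s\ge1$; see \cite{Bu,KPP}. We are not aware of earlier necessary conditions for portmanteau tests. An elbow in the rate at smoothness $1/4$ is familiar from the estimation of quadratic functionals \cite{BR}.

The negative result of \cite{BB96,BB97} comes from their study of the closure of the linear processes. That closure contains the sum of a Poisson(1) number of independent copies of an arbitrary stationary process, and the number equals one with probability $1/\e$. A converse must show that no other combination of filter and innovations imitates the alternative more often. For finite alphabets, \cite{Ry} relates the existence of consistent tests to the ergodic components of the closure of a hypothesis. Here the size of such a component has to be computed, and the null class is not tight.

\section{Proposed Test Statistic}\label{sec:stat}

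The residuals are built from thresholded autocovariances, as in \cite{XW}, followed by spectral factorization, as in \cite{Bh}. Put $p=\lfloor n/2\rfloor$ and $\tau=n^{-1/2}\exp(\sqrt{\log n})$. For $0\le h\le p$, let
\[
\tilde\gamma(\pm h)=\frac1{n-h}\sum_{t=1}^{n-h}(z_t-\bar z)(z_{t+h}-\bar z).
\]
Let $\hat f$ be the trigonometric polynomial whose $h$th coefficient is $\tilde\gamma(h)$ if $|h|\le n^{1/3}$, or if $|h|\le p$ and $|\tilde\gamma(h)|>\tau$. Its other coefficients are zero. We identify filters with Fourier series, and write $[\,\cdot\,]_+$ for the part with strictly positive frequencies. Define
\begin{equation}\label{eq:resid}
\hat\pi=\exp(-[\log\hat f]_+),\qquad \hat\varepsilon_t=\sum_{l=0}^p\hat\pi_lz_{t-l},\quad p<t\le n,
\end{equation}
with $\hat\pi=1$ if $\hat f$ is not strictly positive. Let $\hat\kappa_{ij}(k)$ be the joint cumulant of order $(i,j)$ of the empirical distribution of the pairs $(\hat\varepsilon_t,\hat\varepsilon_{t+k})$. Let $\kappa^*_{ij}(k)$ be the same quantity computed from the true innovations. The construction uses neither $s$ nor $M$.

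\subsection{Distribution of Proposed Statistic}

In this section $i,j,k$ are fixed, and the order symbols in the lemmas are uniform over the class considered. Since $\hat\kappa_{ij}(k)$ does not depend on location, we take $\mu=0$. The symbol $\|\cdot\|_q$ denotes the $\ell^q$ norm of a coefficient sequence. Define the random filter $\delta(B)=\sum_{l\ge1}\delta_lB^l$ by $1+\delta=\psi\sum_{l\le p}\hat\pi_lB^l$, so that $\hat\varepsilon_t=(1+\delta(B))\varepsilon_t$.

\begin{lemma}\label{lem:dev}
Fix $a\ge1$. Under $\mathcal P(s)$, let $S$ be the centered sum of $z_{t-h_1}\cdots z_{t-h_a}$ as $t$ ranges over a subinterval of $[1,n]$. Then $\E S^2\le Cn$ for all lags. Moreover, the maximum of $|S|/n$ over all subintervals and all lags in $[-n,n]$ is $o_p(\tau)$.
\end{lemma}
\begin{proof}
By \eqref{eq:decay}, the process $z$ satisfies \eqref{eq:cum} with a larger constant. Expand $\E S^{2q}$ into cumulants, indexed by the partitions of a table with $2q$ rows and $a$ columns \cite[Section 2.3]{Br}. Centering removes each partition in which some row is linked to no other row. The remaining partitions have at most $q$ connected groups of rows. Within a group, fix one time index and sum over the others one block at a time. This gives at most $n$ times a product of cumulant sums. There are at most $(2qa)^{2qa}$ partitions, so $\E S^{2q}\le(Cq)^{Cq}n^q$. Take $q=1$ for the first claim. For the second, take $q=\lceil\log n\rceil$ and use Markov's inequality with a union bound over $O(n^{a+2})$ choices.
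\end{proof}

\begin{lemma}\label{lem:filter}
Under $\mathcal P(s)$ there are $\eta>0$ and an event $\Omega_n$, with probability tending to one, on which
\begin{equation}\label{eq:norms}
\|\hat\pi-\pi\|_1+\|\delta\|_1=O(n^{-\eta}),\qquad \|\delta\|_2^2=o(n^{-1/2})+O(n^{-2s}).
\end{equation}
Also $\delta_k=O_p(n^{-1/2}+n^{-2s})$. If $s=2$, then $\|\delta\|_\infty=O(\tau)$ on $\Omega_n$ and $\sup_l\E[|\delta_l|;\Omega_n]=O(n^{-1/2})$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the autocovariance function of $z$, let $f=\kappa_2|\psi|^2$ be its Fourier series, and put $D=\hat f-f$. The absolute coefficients of $f$ and of $1/f$ beyond lag $h$ sum to $O(h^{-s})$. Let $\Omega_n$ be the event that $|\tilde\gamma(h)-\gamma(h)|\le\tau/2$ for all $|h|\le p$. By Lemma \ref{lem:dev} its probability tends to one, and $\E|\tilde\gamma(h)-\gamma(h)|=O(n^{-1/2})$. On $\Omega_n$ we have $|D_h|\le2\tau$ for $|h|\le p$, and $|D_h|\le|\gamma(h)|$ for $|h|>n^{1/3}$. Hence
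\[
\|D\|_1\le C(n^{1/3}\tau+n^{-s/3}),\qquad \|D\|_2^2\le C(n^{1/3}\tau^2+\tau n^{-s/3}+n^{-2s}).
\]
The same bounds hold for $u=D/f$, and they have the orders in \eqref{eq:norms}.

Since $[\log f]_+=\log\psi$, the filter $\delta^\circ=\hat\pi\psi-1$ equals $\exp(-[\log(1+u)]_+)-1$. Expand both power series, using $\|vw\|_q\le\|v\|_1\|w\|_q$ and $\|vw\|_\infty\le\|v\|_2\|w\|_2$. This gives
\begin{equation}\label{eq:linearize}
\|\delta^\circ\|_q\le C\|u\|_q\quad(q=1,2),\qquad \|\delta^\circ+[u]_+\|_\infty\le C\|u\|_2^2.
\end{equation}
Furthermore $\hat\pi-\pi=\pi\delta^\circ$ and
\begin{equation}\label{eq:trunc}
\delta=\delta^\circ-\psi\,[\pi+\pi\delta^\circ]_{>p},
\end{equation}
where the bracket keeps the lags above $p$. This proves \eqref{eq:norms}, and shows that $\delta_k=\delta_k^\circ$ for large $n$. Splitting $u_k=\sum_h(1/f)_{k-h}D_h$ at $|h|=n^{1/3}$ and $|h|=p$ gives
\[
u_k=O_p(n^{-1/2})+O(\tau n^{-s/3})+O(n^{-2s}),
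\]
and the bound on $\delta_k$ follows from \eqref{eq:linearize}.

If $s=2$, then $|D_h|=O(n^{-2/3})$ on $\Omega_n$ for $|h|>n^{1/3}$. The last two claims therefore hold for $D$. They pass to $u$, and then to $\delta$ by \eqref{eq:linearize} and \eqref{eq:trunc}.
\end{proof}

\begin{lemma}\label{lem:expand}
Under $\mathcal N(s)$,
\begin{equation}\label{eq:expand}
\hat\kappa_{ij}(k)=\kappa_{ij}^*(k)+\kappa_{i+j}\,\delta_k^{\,j}+O_p(n^{-s(i+j)})+o_p(n^{-1/2}),
\end{equation}
and $\kappa^*_{ij}(k)=O_p(n^{-1/2})$. Under $\mathcal P(2)$, $\hat\kappa_{ij}(k)=\kappa_{ij}(k)+O_p(n^{-1/2})$.
\end{lemma}
\begin{proof}
Consider a sample moment of a filtered version of $z$ minus its population value, with the filter treated as fixed. This difference is a multilinear form in the filter, and its coefficients are normalized sums of the type in Lemma \ref{lem:dev}. Replacing $(\hat\pi_l)_{l\le p}$ by $(\pi_l)_{l\le p}$ changes it by $O_p(\tau n^{-\eta})$. Restoring the nonrandom tail of $\pi$ changes it by $O_p(n^{-s-1/2})$. Both changes are $o_p(n^{-1/2})$, and the value at $\pi$ is $O_p(n^{-1/2})$. The population moments themselves change by $O(\|\delta\|_1)$. Cumulants are polynomials in moments, so $\kappa_{ij}^*(k)-\kappa_{ij}(k)=O_p(n^{-1/2})$ and
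\[
\hat\kappa_{ij}(k)=\kappa^*_{ij}(k)+\kappa^\delta_{ij}(k)-\kappa_{ij}(k)+o_p(n^{-1/2}).
\]
Here $\kappa_{ij}^\delta(k)$ is the population cumulant of $(1+\delta(B))\varepsilon_t$ with $\delta$ held fixed.

For iid innovations,
\[
\kappa_{ij}^\delta(k)=\kappa_{i+j}\Big(\delta_k^{\,j}+\sum_{l\ge1}\delta_l^{\,i}\delta_{l+k}^{\,j}\Big).
\]
The last sum is at most $\|\delta\|_2^{i+j}$ in modulus, which proves \eqref{eq:expand}.

Under $\mathcal P(2)$, expand $\kappa_{ij}^\delta(k)-\kappa_{ij}(k)$ by multilinearity. The part linear in $\delta$ is $\sum_lc_l\delta_l$, where the $c_l$ are nonrandom and $\sum_l|c_l|\le C$ by \eqref{eq:cum}. It is $O_p(n^{-1/2})$ by Lemma \ref{lem:filter}. On $\Omega_n$, again by \eqref{eq:cum}, the other parts are $O(\|\delta\|_\infty\|\delta\|_1)=o(n^{-1/2})$.
\end{proof}

The expansion yields a mixed portmanteau test that needs neither an order selection nor a bootstrap. Center the residuals \eqref{eq:resid}, and let $\hat q_t$ be the residual from the least squares regression of $\hat\varepsilon_t^2$ on $1$ and $\hat\varepsilon_t$. Writing $\hat\rho$ for a sample correlation, define
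\[
T_m=(n-p)\sum_{k=1}^m\big\{\hat\rho^2(\hat\varepsilon_t,\hat\varepsilon^2_{t+k})+\hat\rho^2(\hat q_t,\hat\varepsilon_{t+k})+\hat\rho^2(\hat q_t,\hat q_{t+k})\big\}.
\]

\begin{theorem}\label{thm:null}
Fix $m$ and a process in $\mathcal N(s)$ whose innovations are not supported on two points. Compute all statistics from the centered residuals \eqref{eq:resid}. Then $Q_{22}\xrightarrow{D}\chi_m^2$ if $s>1/8$, $Q_{12}\xrightarrow{D}\chi_m^2$ if $s>1/6$, and $T_m\xrightarrow{D}\chi^2_{3m}$ if $s>1/4$.
\end{theorem}
\begin{proof}
Up to negligible end effects, the covariances in $Q_{12}$ and $Q_{22}$ are $\hat\kappa_{12}$ and $\hat\kappa_{22}+2\hat\kappa_{11}^2$. By Lemmas \ref{lem:filter} and \ref{lem:expand}, they differ from their values at the true innovations by $O_p(n^{-3s})$ and $O_p(n^{-4s})$ respectively, plus $o_p(n^{-1/2})$.

If $s>1/4$, then $(\hat\kappa_{11},\hat\kappa_{21},\hat\kappa_{12},\hat\kappa_{22})$ differs from its value at the true innovations by $(\kappa_2\delta_k,\kappa_3\delta_k,0,0)+o_p(n^{-1/2})$. The regression slope $\hat b$ converges to $b=\kappa_3/\kappa_2$. The last two covariances in $T_m$ are
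\[
\hat\kappa_{21}-\hat b\hat\kappa_{11}\quad\text{and}\quad \hat\kappa_{22}+2\hat\kappa_{11}^2-\hat b\hat\kappa_{12}-\hat b(\hat\kappa_{21}-\hat b\hat\kappa_{11}),
\]
and $\delta_k$ cancels from both. In all three cases we may therefore use the true innovations.

Put $q_t=\varepsilon_t^2-\kappa_2-b\varepsilon_t$. This variable has positive variance and is uncorrelated with $\varepsilon_t$. The products $\varepsilon_t(\varepsilon_{t+k}^2-\kappa_2)$, $q_t\varepsilon_{t+k}$ and $q_tq_{t+k}$ are thus mutually uncorrelated over all $t$ and $k$. The same is true of the family $(\varepsilon_t^2-\kappa_2)(\varepsilon_{t+k}^2-\kappa_2)$. The central limit theorem for $m$-dependent sequences completes the proof.
\end{proof}

\subsection{Optimal Detection Rates}

Let $\mathcal A(\rho)$ be the set of processes in $\mathcal P(2)$ with $|\kappa_{ij}(k)|\ge\rho$. These alternatives have rapidly decaying filters, so any loss of power is the price of holding the level on $\mathcal N(s)$.

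\begin{theorem}\label{thm:rate}
Fix $i,j,k\ge1$ with $i+j\ge3$, and fix $s>0$ and $0<\alpha<\beta<1$. Let $M$ be sufficiently large, and put
\[
\nu=j+\min(i,j),\qquad \rho_n=n^{-1/2}+n^{-s\nu}.
\]
There are constants $c,C>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] The test that rejects when $|\hat\kappa_{ij}(k)|>C\rho_n$ has level $\alpha$ on $\mathcal N(s)$ and power at least $\beta$ throughout $\mathcal A(2C\rho_n)$.
\item[(b)] Every test of level $\alpha$ on $\mathcal N(s)$ has power below $\beta$ at some member of $\mathcal A(c\rho_n)$.
\end{enumerate}
Consequently, detection at the rate $n^{-1/2}$ is possible if and only if $s\ge1/(2\nu)$.
\end{theorem}
\begin{proof}
Since $\nu=\min(2j,i+j)$, Lemmas \ref{lem:filter} and \ref{lem:expand} give $\hat\kappa_{ij}(k)=O_p(\rho_n)$ on $\mathcal N(s)$. Together with the last claim of Lemma \ref{lem:expand}, this proves (a). For (b) we treat the two terms of $\rho_n$ separately.

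Let $\xi$ and $\xi'$ be independent iid sequences of centered standard exponential variables, whose $r$th cumulant is $(r-1)!$ for $r\ge2$. Put $g(B)=1+B^k+B^{2k}$ and $a=c_1n^{-s}$, and define
\begin{equation}\label{eq:twins}
z_t=\xi_t+a\,g(B)\xi_{t-n},\qquad y_t=\xi_t+a\,g(B)\xi'_t.
\end{equation}
The samples $(z_1,\dots,z_n)$ and $(y_1,\dots,y_n)$ have the same law. The weighted norm in \eqref{eq:decay} is submultiplicative, and $aB^ng$ has norm at most $1/2$ when $c_1$ is small. Thus $z\in\mathcal N(s)$, and every level $\alpha$ test has power at most $\alpha$ against $y$.

The whitening filter of $y$ is
\[
\pi=\exp\big(-[\log(1+a^2|g|^2)]_+\big)=1-2a^2B^k-a^2B^{2k}+O(a^4),
\]
with the error measured in the weighted norm of exponent 2. The innovations of $y$ are $\pi(B)\xi_t+a\pi(B)g(B)\xi_t'$. Hence $y\in\mathcal P(2)$, and
\begin{align*}
\frac{\kappa_{ij}(k)}{(i+j-1)!}&=\sum_l\pi_l^i\pi_{l+k}^j+a^{i+j}\sum_l(\pi g)_l^i(\pi g)_{l+k}^j\\
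&=(-2a^2)^j(1+o(1))+2a^{i+j}(1+o(1)).
\end{align*}
If $i\ne j$, one term dominates. If $i=j$, then $j\ge2$ and $(-2)^j+2\ne0$. In each case $|\kappa_{ij}(k)|$ has exact order $n^{-s\nu}$.

For the other term, let $L_r$ be the $r$th Legendre polynomial, and take $\theta=c_2n^{-1/2}$. Interleave $k$ independent stationary Markov chains with transition density $1+\theta L_i(x)L_j(x')$ relative to the uniform law on $[-1,1]$. The resulting series is uncorrelated because $\max(i,j)\ge2$. At lag $k$, all mixed moments of order below $(i,j)$ factorize, so $\kappa_{ij}(k)$ is a fixed nonzero multiple of $\theta$.

Each chain regenerates with probability at least $1/2$ at each step. A cumulant of order $r$ whose ordered times have largest gap $d$ is therefore at most $(Cr)^{Cr}2^{-d/k}$ in modulus. Summing gives \eqref{eq:cum}, so the series lies in $\mathcal P(2)$. Its likelihood ratio against the iid uniform series has second moment at most $(1+\theta^2)^n$. The power of any level $\alpha$ test is thus at most $\alpha+(\exp(c_2^2)-1)^{1/2}$, which is below $\beta$ for small $c_2$.
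\end{proof}

For the three nonlinear blocks of the mixed statistic, the theorem reads as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Block & Correlation & Optimal rate & Root-$n$ power if and only if\\
\hline
$Q_{21}$ & $\varepsilon_t^2$ with $\varepsilon_{t+k}$ & $n^{-1/2}+n^{-2s}$ & $s\ge1/4$\\
$Q_{12}$ & $\varepsilon_t$ with $\varepsilon_{t+k}^2$ & $n^{-1/2}+n^{-3s}$ & $s\ge1/6$\\
$Q_{22}$ & $\varepsilon_t^2$ with $\varepsilon_{t+k}^2$ & $n^{-1/2}+n^{-4s}$ & $s\ge1/8$\\
\hline
\end{tabular}
\end{center}

\section{Power Envelope}\label{sec:envelope}

We now require the level to hold on all of $\mathcal L$. Convergence of processes means weak convergence of finite-dimensional distributions. Let $\mathcal S$ be the class of laws of
\begin{equation}\label{eq:S}
z_t=\sum_{i\ge1}\sum_{l\in\mathbb Z}\psi^{(i)}_l\varepsilon^{(i)}_{t-l}+d_t,\qquad \sum_{i,l}\big(\psi_l^{(i)}\big)^2<\infty.
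\end{equation}
Here the $\varepsilon_t^{(i)}$ are iid over both indices, with mean zero and finite variance. The process $d$ is independent of them, stationary and infinitely divisible. Standard facts about infinitely divisible laws are taken from \cite{Sato}.

\subsection{Limits of Linear Processes}

The next two lemmas show that a law with finite variance is a limit of linear processes exactly when it lies in $\mathcal S$. Descriptions of this kind, and the device of placing filters far apart, go back to \cite{BB96,BB97}. We need a version that permits truncation and assumes no moments of the approximating processes.

\begin{lemma}\label{lem:inS}
Every law in $\mathcal S$ is a limit of finite moving averages. If the double sum in \eqref{eq:S} is absent, they can be chosen invertible.
\end{lemma}
\begin{proof}
Fix a window of length $m$. A finite sum of independent finite moving averages with a common innovation law has, on this window, the law of a single moving average: place the filters far apart. The double sum is therefore approximated by some finite $\psi(B)\varepsilon_t$.

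Let $\lambda_H$ be the $H$th convolution root of the law of $(d_1,\dots,d_H)$. Attach an independent vector with law $\lambda_H$ to each interval of $H$ consecutive times, and add these vectors. On the window, the characteristic exponent of the sum is $(H-m+1)/H$ times that of $d$, plus $O(1/H)$. Next, $\lambda_H$ is a limit of compound Poisson laws. It is thus a limit of laws of finite sums $\sum_lN_lx_l$, with $x_l\in\R^H$ and the $N_l$ iid Poisson($\theta$). By repeating vectors, we may take $\theta$ as small as we wish. Hence $d$ is approximated by a finite moving average $h(B)N_t$ of Poisson($\theta$) variables.

Now use the innovations $\varepsilon_t+KN_t$ and the filter $\psi+K^{-1}B^Lh$. For large $L$, the law on the window is that of
\[
\psi(B)\varepsilon_t+K\psi(B)N_t+K^{-1}h(B)\varepsilon_t'+h(B)N_t',
\]
where primes denote independent copies. The second term vanishes with probability $1-O(\theta)$, and the third tends to zero as $K\to\infty$. This proves the first claim. For the second, add a dominant leading coefficient to $h$. The filter becomes invertible, and the window changes with probability at most $m\theta$.
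\end{proof}

\begin{lemma}\label{lem:limit}
For each $k$, take a finite filter $\psi$, iid variables $\varepsilon_j$ with median zero, constants $c_t$, and thresholds $\tau_j\in(0,\infty]$ of which only finitely many are finite. Put $\tilde\varepsilon_j=\varepsilon_j\one\{|\varepsilon_j|\le\tau_j\}$. Suppose that, as $k\to\infty$,
\begin{equation}\label{eq:tv}
\sum_j\big|\PP(|\varepsilon_0|>\tau_{j+1})-\PP(|\varepsilon_0|>\tau_j)\big|\to0,
\end{equation}
and that $V_t=c_t+\sum_j\psi_{t-j}\tilde\varepsilon_j$, $t\ge1$, converges to a stationary law $Q$ with finite variance. Then $Q\in\mathcal S$.
\end{lemma}
\begin{proof}
We pass to subsequences freely. The case $\psi=0$ is trivial, so rescale to have $\max_l|\psi_l|=1$. By \eqref{eq:tv}, $\max_j\PP(\tilde\varepsilon_j\ne\varepsilon_j)\to0$. An independent summand of a tight sequence is tight after centering at its median. We may therefore assume that $\varepsilon_0$ converges in law to some $\varepsilon^\infty$. Up to sign, this limit is an independent summand of the marginal law of $Q$, so it has finite variance.

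Suppose that $\varepsilon^\infty$ is not constant. Then $1-|\E\exp(\mathrm ix\tilde\varepsilon_j)|^2\ge cx^2$ for all small $x$, all $j$ and all large $k$. Hence $|\E\exp(\mathrm ixV_1)|^2\le\exp(-cx^2\sum_l\psi_l^2)$, and $\sum_l\psi_l^2$ is bounded.

We use the usual concentration-compactness extraction \cite{Lions}. Order the coefficients by decreasing modulus, so that the $a$th is $O(a^{-1/2})$. Arrange that each ordered coefficient converges, and that the difference of any two locations is eventually constant or diverges. Bounded distance divides the locations into classes. Choose a location $n_i$ in the $i$th class. We may assume that $\psi_{n_i+l}\to\psi^{(i)}_l$, and Fatou's lemma gives $\sum_{i,l}(\psi_l^{(i)})^2<\infty$.

Put $J=\{j:|j+n_i|\le r\text{ for some }i\le I\}$. Let $k$, then $r$, then $I$ tend to infinity. In this iterated limit, $\sum_{j\in J}\psi_{t-j}\tilde\varepsilon_j$ converges after centering to the double sum in \eqref{eq:S}, with innovations distributed as $\varepsilon^\infty-\E\varepsilon^\infty$. The total modulus of the terms within distance one of the endpoints of the intervals of $J$ tends to zero in probability. Choose $r=r_k$ and $I=I_k$ diagonally, tending to infinity, so that both statements remain true. Then also $\sup_{j\notin J}|\psi_{t-j}|\to0$ for each $t$. If instead $\varepsilon^\infty$ is constant, it is zero, and we take $J=\emptyset$.

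In either case $R_t=\sum_{j\notin J}\psi_{t-j}\tilde\varepsilon_j$ is independent of the sum over $J$, and its summands are uniformly negligible. After centering it is tight. By Khinchin's theorem it converges to an infinitely divisible process $d$, and $Q$ has the representation \eqref{eq:S}. In particular, $d$ has finite variance and constant mean.

It remains to show that $d$ is stationary. The process $(R_{t+1})$ has the law of
\[
\sum_{j:\,j+1\notin J}\psi_{t-j}\varepsilon_j\one\{|\varepsilon_j|\le\tau_{j+1}\}.
\]
By \eqref{eq:tv} and the bound at the endpoints, this is $R_t+o_p(1)$. Hence $(d_{t+1})$ and $(d_t)$ have the same law up to a nonrandom translation. Their means agree, so the translation is zero.
\end{proof}

\subsection{Inequalities for Sums of Independent Vectors}

All sums in this subsection are finite, and no constant depends on the dimension. The first lemma is a concentration function bound, proved by the method of Esseen \cite{Es}.

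\begin{lemma}\label{lem:few}
Let $X=b+\sum_j\varepsilon_ja_j$ in a Euclidean space, with the $\varepsilon_j$ iid of median zero. If $\PP(\|X\|\le r)\ge1/\e$, then $\sum_j\E\min(r^2,\|\varepsilon_ja_j\|^2)\le Cr^2$.
\end{lemma}
\begin{proof}
Take $r=1$. Let $g$ be a standard Gaussian vector, let primes denote independent copies, and put $D(g)=\sum_j\E[1-\cos((\varepsilon_j-\varepsilon_j')\ip g{a_j})\mid g]$. Then
\[
\e^{-4}\le\E\exp(-\|X-X'\|^2/2)\le\E\exp(-D(g)).
\]
So the event $G=\{D(g)\le C_1\}$ has probability at least $c_1$, for absolute constants $C_1,c_1>0$. For standard normal $Z$, the probability that $1-\cos(yZ)\le\eta\min(1,y^2)$ tends to zero with $\eta$, uniformly in $y>0$. Hence $\E[1-\cos\ip gx;G]\ge c_2\min(1,\|x\|^2)$ for every $x$. It follows that
\[
C_1\ge\E[D(g);G]\ge c_2\sum_j\E\min(1,\|(\varepsilon_j-\varepsilon_j')a_j\|^2).
\]
Finally, $\PP(|\varepsilon_j|>x)\le2\PP(|\varepsilon_j-\varepsilon_j'|>x)$ because the median is zero.
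\end{proof}

The second lemma is a variant of the Poisson-type Littlewood--Offord inequality of Fox, Kwan and Sauermann \cite[Theorem 1.8]{FKS}.

\begin{lemma}\label{lem:poisson}
Let $\zeta_j$ be independent real variables, each either zero or of modulus greater than $w$. Put $\epsilon=\sum_j\PP(\zeta_j\ne0)^2$, and let $G$ be the event that some $\zeta_j$ is nonzero. For an interval $I$ of length at most $w$,
\begin{align*}
\PP\big(\textstyle\sum_j\zeta_j\in I\big)&\le\e^{-1}+\epsilon&&\text{if }0\notin I,\\
\PP\big(\textstyle\sum_j\zeta_j\in I,\ G\big)&\le\e^{-1}\PP(G)+\epsilon&&\text{if }0\in I.
\end{align*}
\end{lemma}
\begin{proof}
By Le Cam's coupling \cite{LC}, we may replace the nonzero values by a Poisson process with the same intensity, at a cost of $\epsilon$ in total variation. This process is nonempty with probability at most $\PP(G)$. Its positive and negative points are independent. The positive points are the first $N$ terms of an iid sequence, with $N$ an independent Poisson variable. An interval in $(0,\infty)$ of length at most $w$ contains at most one partial sum of that sequence, and not the empty sum. The total of the positive points therefore lies in it with probability at most $\max_{l\ge1}\PP(N=l)\le1/\e$.

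If $0\notin I$, assume by symmetry that $I\subset(0,\infty)$, and condition on the negative points. If $0\in I$, a nonempty configuration with sum in $I$ must contain a negative point. Given a nonempty set of negative points, the positive total must again lie in an interval in $(0,\infty)$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $W=\sum_j\xi_j$ be a sum of independent centered vectors, with covariance operator $\Sigma$. If the gradient and Hessian of $F$ have norms at most $A$ everywhere, then
\[
\Var F(W)\le5A^2\Big(\|\Sigma\|+\sum_j\E\|\xi_j\|^4\Big).
\]
\end{lemma}
\begin{proof}
The Efron--Stein inequality \cite[Section 3.1]{BLM} bounds the variance by $\sum_j\E(F(W)-F(W-\xi_j))^2$. With $\xi_j'$ an independent copy, the $j$th difference has the law of
\[
F(W-\xi_j+\xi_j')-F(W-\xi_j)=\ip{\nabla F(W)}{\xi_j'}+R_j,
\]
where $|R_j|\le A\|\xi_j'\|(\|\xi_j\|+\|\xi_j'\|/2)$. The mean squares of the inner products sum to at most $A^2\|\Sigma\|$, and $\E R_j^2\le\frac94A^2\E\|\xi_j\|^4$.
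\end{proof}

\subsection{Derivation of the Envelope}

The next theorem is the main step. It shows that a linear process which imitates $Q$ with probability above $1/\e$ must do so without the help of large shocks. What remains after those shocks are removed is concentrated, and hence close to $Q$ in law.

\begin{theorem}\label{thm:key}
Let $Q$ be weakly mixing with finite variance, and suppose that $Q\notin\mathcal S$. Then there are open sets $A_k$, each depending on finitely many observations, such that
\[
Q(A_k)\to1\qquad\text{and}\qquad\limsup_{k\to\infty}\ \sup_{P\in\mathcal L}P(A_k)\le1/\e.
\]
\end{theorem}
\begin{proof}
Assume that $Q$ has mean zero, and call its variance $\sigma^2$. Give $\R^n$ the inner product $\ip xy=n^{-1}\sum_tx_ty_t$. Let $f_1,f_2,\dots$ be smooth compactly supported functions, with $f_l$ defined on $\R^{m_l}$, that include a dense subset of $C_0(\R^m)$ for each $m$. Put $G_0x=x$. For $l\ge1$ put
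\[
(G_lx)_t=f_l(x_t,\dots,x_{t+m_l-1})-\E_Qf_l\quad\text{if }t\le n-m_l+1,
\]
and $(G_lx)_t=0$ otherwise. Let $\gamma_l$ be the autocovariance function under $Q$ of the corresponding stationary sequence.

Write $z^{[u]}=(z_{u+1},\dots,z_{u+n})$. Define $A_k\subset\R^{n+k}$ by the inequalities
\[
\big|\ip{G_lz^{[u]}}{G_lz^{[u']}}-\gamma_l(u-u')\big|<1/k,\qquad0\le l\le k,\quad1\le u,u'\le k.
\]
By the ergodic theorem we can choose $n=n_k\ge2^k$ with $Q(A_k)>1-1/k$.

Suppose that $P_k(A_k)>c>1/\e$ along a subsequence, with $P_k\in\mathcal L$. We shall show that $Q\in\mathcal S$, passing to further subsequences as needed. Since $A_k$ is open, we may take $P_k$ to be a finite moving average. By changing its location term, we may give its innovations median zero.

Draw $z$ from $P_k$, and draw $U$ independently and uniformly from $\{1,\dots,k\}$. Put $Y=z^{[U]}$ and $E=\{z\in A_k\}$. After relabeling the innovations,
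\[
Y=b+\sum_j\xi_j,\qquad\xi_j=\varepsilon_ja_j,\qquad a_j=(\psi_{t-j})_{t=1}^n,
\]
with iid $\varepsilon_j$ and nonrandom $b$. We say that a quantity tends to zero \emph{on} an event if its product with the indicator tends to zero in probability. We have $\|Y\|^2-\sigma^2\to0$ on $E$. For $z\in A_k$, the Gram matrix of $(G_lz^{[u]})_{u\le k}$ has norm at most $1+\sum_{|h|<k}|\gamma_l(h)|$, which is $o(k)$ by weak mixing. Averaging over $U$ gives, for each $l$,
\begin{equation}\label{eq:orth}
\sup_{\|v\|\le1}\E\big[\ip{G_lY}v^2;E\big]\to0.
\end{equation}
For $r>0$, write
\[
\xi_j^r=\xi_j\one\{\|\xi_j\|\le r\},\qquad M_r=\sum_j\E\,\xi_j^r\otimes\xi_j^r,\qquad\Lambda_k(r)=\sum_j\PP(\|\xi_j\|>r).
\]

\emph{Step 1: bounds on the summands.} Apply Lemma \ref{lem:few} to $Y$. By \eqref{eq:orth} with $l=0$, it also applies to $\ip Yv$ with $r=\delta$, for every fixed $\delta\in(0,1)$, all unit vectors $v$ and all large $k$. We obtain
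\begin{equation}\label{eq:basic}
\sum_j\E\min(1,\|\xi_j\|^2)\le C,\qquad\limsup_k\|M_\delta\|\le C\delta^2,
\end{equation}
where $C$ does not depend on $\delta$.

Put $h_j=\min(1,\varepsilon_0^2\|a_j\|^2)$. For $i\le j\le i+n$, the moving sum $\|a_j\|^2$ consists of a part that decreases from $\|a_i\|^2$ to zero and a part that increases from zero to $\|a_{i+n}\|^2$. The variation of $h_j$ over this range is thus at most $h_i+h_{i+n}$. Summing over $i$ gives
\[
\sum_j\E|h_{j+1}-h_j|\le\frac2n\sum_j\E h_j\le\frac Cn.
\]
In particular $\max_j\E h_j\to0$, so the error $\epsilon$ tends to zero in both uses of Lemma \ref{lem:poisson} below. Also $\int_0^1\sum_j|\PP(h_{j+1}>x)-\PP(h_j>x)|\,dx\le C/n$. Since $\sum_k1/n_k<\infty$, almost every $\delta\in(0,1)$ satisfies
\begin{equation}\label{eq:good}
\sum_j\big|\PP(\|\xi_{j+1}\|>\delta)-\PP(\|\xi_j\|>\delta)\big|\to0.
\end{equation}

\emph{Step 2: removal of unbounded shocks.} Assume that $\Lambda_k(T)\to\Lambda(T)$ for each integer $T\ge1$, and let $\lambda=\lim_T\Lambda(T)$. Choose $T_k\to\infty$ with $\Lambda_k(T_k)\to\lambda$. Let $H=\{j:\|\xi_j\|>T_k\}$ and $b'=b+\sum_j\E\xi_j^1$. The terms of norm at most one have bounded total variance. The number and the largest norm of the terms with norm in $(1,T_k]$ are tight. Hence
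\[
\Big\|Y-b'-\sum_{j\in H}\xi_j\Big\|=O_p(1).
\]

We may assume that $\|b'\|$ is bounded or tends to infinity. Choose $w\to\infty$ with $w=o(T_k)$, and with $w=o(\|b'\|)$ in the second case. Let $g$ be an independent standard Gaussian vector for our inner product. Put $\zeta_j=\ip g{\xi_j}$ if $j\in H$ and $|\ip g{\xi_j}|>w$, and $\zeta_j=0$ otherwise. The expected number of $j\in H$ with $\zeta_j=0$ is $O(w/T_k)$. So, apart from an event of probability $o(1)$, the event $E$ implies
\[
\sum_j\zeta_j\in I=-\ip g{b'}+[-w/2,w/2].
\]

Apply Lemma \ref{lem:poisson} given $g$. If $\|b'\|\to\infty$, then $\PP(0\in I)\to0$ and $\PP(E)\le1/\e+o(1)$, which is impossible. Thus $\|b'\|$ is bounded, $\PP(0\in I)\to1$, and $\PP(E,H\ne\emptyset)\le\PP(H\ne\emptyset)/\e+o(1)$. Put $c_0=(c-1/\e)/3$. Then
\[
\PP(E,H=\emptyset)\ge\PP(H=\emptyset)/\e+3c_0-o(1).
\]
Fix $T$ with $\Lambda(T)-\lambda<c_0$, and put $N=\{\max_j\|\xi_j\|\le T\}$ and $E'=E\cap N$. For large $k$ we have $\PP(E')\ge\PP(N)/\e+c_0$, and therefore
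\begin{equation}\label{eq:cond}
\PP(E')\ge c_0,\qquad\PP(E'\mid N)\ge1/\e+c_0.
\end{equation}

\emph{Step 3: the energy is a sum of independent terms.} The trace of $M_T$ is bounded. Let $\theta_{k1}\ge\theta_{k2}\ge\cdots$ be its eigenvalues, and assume that $\theta_{ki}\to\theta_i$. Then $\sum_i\theta_i<\infty$. Let $\Pi$ be the projection on the span of $b+\sum_j\E\xi_j^T$ and the first $d$ eigenvectors, and let $\Pi^\perp$ be the complementary projection. Choose $d\to\infty$ so slowly that $\sum_{i\le d}|\theta_{ki}-\theta_i|\to0$ and, by \eqref{eq:orth}, $\Pi Y\to0$ on $E$. Note that $\|\Pi^\perp M_T\Pi^\perp\|\le C/d$.

Put $\chi_j=\Pi^\perp(\xi_j^T-\E\xi_j^T)$ and $q_j=\|\chi_j\|^2$. On $N$ we have $\Pi^\perp Y=\sum_j\chi_j$. By independence,
\[
\E\Big(\sum_{i\ne j}\ip{\chi_i}{\chi_j}\Big)^2\le2\|\Pi^\perp M_T\Pi^\perp\|\operatorname{tr}M_T\to0.
\]
Consequently
\begin{equation}\label{eq:energy}
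\sum_jq_j-\sigma^2\to0\quad\text{on }E'.
\end{equation}

\emph{Step 4: no single shock carries energy.} In this step we condition on $N$. The $q_j$ remain independent. Since $\PP(N)\ge c_0$, we still have $\sum_j\E q_j\le C$ and $\max_j\E q_j\to0$.

Fix $w\in(0,1)$. In law, $q_j=(1-\iota_j)q_j'+\iota_jq_j''$ with all variables independent. Here $\iota_j$ is Bernoulli with mean $\PP(q_j>w)$, while $q_j'$ and $q_j''$ have the laws of $q_j$ given $q_j\le w$ and given $q_j>w$. Put $S=\sum_jq_j'$ and $\zeta_j=\iota_jq_j''$. Then $\Var S\le Cw$. Also $\E\sum_j\iota_jq_j'\le(C/w)\max_j\E q_j\to0$, so
\[
\sum_jq_j=S+\sum_j\zeta_j+o_p(1).
\]

Apply Lemma \ref{lem:poisson} given $S$, with $I=\sigma^2-S+[-w/2,w/2]$. By \eqref{eq:cond} and \eqref{eq:energy},
\[
1/\e+c_0\le\PP(|S-\sigma^2|\le w/2)+1/\e+o(1).
\]
Chebyshev's inequality now gives $|\E S-\sigma^2|\le C\sqrt w$, and hence $\E(S-\sigma^2)^2\le Cw$, for large $k$. If $\max_jq_j>\eta>w$, then $\sum_j\zeta_j>\eta$. Therefore
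\[
\PP\Big(\Big|\sum_jq_j-\sigma^2\Big|\le\eta/4,\ \max_jq_j>\eta\Big)\le\PP(|S-\sigma^2|>\eta/2)+o(1)\le\frac{Cw}{\eta^2}+o(1).
\]
Since $w$ is arbitrary, $\max_jq_j\to0$ on $E'$.

\emph{Step 5: only the small terms contribute.} Return to the unconditional law. Fix $\delta\in(0,1)$, and put $W=\sum_j(\xi_j^\delta-\E\xi_j^\delta)$ and $\eta_j=\xi_j^T-\xi_j^\delta$. On $N$,
\[
\Pi^\perp(Y-W)=\sum_j\Pi^\perp\eta_j-\Pi^\perp\sum_j\E\eta_j.
\]
The first sum has $O_p(1)$ nonzero terms, each of norm at most $\max_j\sqrt{q_j}+\max_j\|\E\xi_j^T\|$. It tends to zero on $E'$. By the Cauchy--Schwarz inequality, the squared norm of the last term is at most $\Lambda_k(\delta)\|\Pi^\perp M_T\Pi^\perp\|$, which also tends to zero. Since $\Pi Y\to0$ on $E'$, we get $\|Y-W\|\le\|\Pi W\|+o_p(1)$ there. By \eqref{eq:basic} and $M_\delta\le M_T$,
\[
\limsup_k\E\|\Pi W\|^2\le C\delta^2+\sum_i\min(\theta_i,C\delta^2)=:\omega(\delta)^2.
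\]
Dominated convergence gives $\omega(\delta)\to0$ as $\delta\to0$.

\emph{Step 6: identification of $Q$.} Fix $l\ge1$. Let $v_t$ be the sign of $\E(G_lW)_t$, and put $F(x)=\ip{G_lx}v$. Its gradient and Hessian are bounded by a constant that depends only on $f_l$. Lemma \ref{lem:var} and \eqref{eq:basic} give $\limsup_k\Var F(W)\le C_l\delta^2$. By \eqref{eq:orth}, $F(Y)\to0$ on $E'$. So on the event $E'$, whose probability is at least $c_0$,
\[
\E F(W)\le|F(W)-\E F(W)|+C_l\|\Pi W\|+o_p(1).
\]
The left side is nonrandom, and Markov's inequality gives
\[
\limsup_k\frac1n\sum_t|\E(G_lW)_t|=\limsup_k\E F(W)\le C_l\,\omega(\delta).
\]

Let $\delta=\delta_k$ tend to zero slowly through values satisfying \eqref{eq:good}. We can do this so that \eqref{eq:good} still holds and the last average tends to zero for every $l$. There are then times $t_k\le n/2$ with $\E(G_lW)_{t_k}\to0$ for every $l$. Thus $(W_{t_k+t-1})_{t\ge1}$ converges to $Q$. After a shift of indices, Lemma \ref{lem:limit} applies with $\tau_j=\delta_k/\|a_j\|$, because \eqref{eq:good} is exactly \eqref{eq:tv}. Hence $Q\in\mathcal S$, a contradiction.
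\end{proof}

Let $\beta_n(Q,\alpha)$ be the supremum of $\E_Q\varphi$ over the lower semicontinuous tests of level $\alpha$ on $\mathcal L$ that use $n$ observations. These include every test that rejects when a continuous statistic exceeds a continuous critical value.

\begin{theorem}\label{thm:envelope}
Let $Q$ be weakly mixing with finite variance, and let $0<\alpha<1$. Then
\[
\lim_{n\to\infty}\beta_n(Q,\alpha)=\begin{cases}\alpha,&Q\in\mathcal S,\\ \min(1,\e\alpha),&Q\notin\mathcal S.\end{cases}
\]
In the second case the limit is the same if all measurable tests are allowed.
\end{theorem}
\begin{proof}
A lower semicontinuous test keeps its level at limits of null laws. The first case thus follows from Lemma \ref{lem:inS} and the constant test $\varphi=\alpha$.

If $Q\notin\mathcal S$, take $A_k$ from Theorem \ref{thm:key} and put $p_k=\max\{1/\e,\sup_{P\in\mathcal L}P(A_k)\}$. The test $\min(1,\alpha/p_k)\one_{A_k}$ has level $\alpha$, and its power tends to $\min(1,\e\alpha)$. Since $\beta_n$ is nondecreasing in $n$, the lower bound follows.

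The upper bound is the argument of \cite{BB96,BB97}. Draw $x_1,\dots,x_L$ from $Q$, and consider $z_t=\sum_{l=1}^Lx_l\iota_{t-l}$ with iid Bernoulli($1/L$) variables $\iota_t$. Given $x$, this process is linear. Suppose that exactly one of $\iota_{1-L},\dots,\iota_{n-1}$ is nonzero, and that its index lies in $[n-L,0]$. The sample is then a stretch of $x$, and so has the law $Q$. Averaging the level condition over $x$ gives, for any measurable test,
\[
\alpha\ge\frac{L-n+1}{L}\Big(1-\frac1L\Big)^{L+n-2}\E_Q\varphi.
\]
Letting $L\to\infty$ gives $\E_Q\varphi\le\e\alpha$.
\end{proof}

The tests that attain the envelope use the scale of $Q$, and this cannot be avoided.

\begin{corollary}\label{cor:scale}
Let $\varphi$ be lower semicontinuous, with $\varphi(cz)=\varphi(z)$ for all $c>0$. If it has level $\alpha$ on the invertible finite moving averages, then $\E_Q\varphi\le\alpha$ for every stationary $Q$ with finite mean.
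\end{corollary}
\begin{proof}
Let $y^{(i)}$ be iid processes with law $Q$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit Poisson process. For $a>1$, the process $d=\sum_i\Gamma_i^{-a}y^{(i)}$ is stationary and infinitely divisible. Lemma \ref{lem:inS} gives $\E\varphi(\Gamma_1^ad)=\E\varphi(d)\le\alpha$. As $a\to\infty$, $\Gamma_1^ad\to y^{(1)}$ almost surely in each coordinate. Fatou's lemma finishes the proof.
\end{proof}

The conclusion extends to any scale invariant test that is continuous at $Q$-almost every sample, by passing to its lower semicontinuous envelope. Statistics built from the correlations of least squares residuals, including $C_m$, are scale invariant.

\section{Illustrative Examples}\label{sec:examples}

\subsection{A Noisy Chaotic Series}

Let $x_t=\cos(2^t\Theta)$ with $\Theta$ uniform on $[0,2\pi]$, so that $x_{t+1}=2x_t^2-1$. Let $z_t$ be $x_t$ plus independent Gaussian white noise of any variance, possibly zero. This process is mixing.

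Suppose that it had the form \eqref{eq:S}. Then $d_t$ would have sub-Gaussian tails, which forces $d$ to be Gaussian \cite[Theorem 26.1]{Sato}. The fourth cumulant of each linear combination of the $z_t$ would be a nonnegative multiple of that of $\varepsilon_t^{(i)}$. But $\E x_0^2=1/2$, $\E x_0^4=3/8$ and $\E x_0^2x_1x_2=1/8$. The fourth cumulant of $z_0$ is therefore $-3/8$, while that of $z_0+z_1+z_2$ is $-9/8+12/8=3/8$. So the process is outside $\mathcal S$. The best limiting power against it is $0.05\e\approx0.136$ at level $0.05$, and it is one at level $0.37$.

\subsection{A Periodic Series}

Weak mixing cannot be replaced by ergodicity in Theorem \ref{thm:envelope}. Let $Q$ be the law of $\pm(-1)^t$ with a fair random sign. It is outside $\mathcal S$, because a bounded infinitely divisible variable is constant and the double sum in \eqref{eq:S} has a spectral density. The sum of a Poisson($3/2$) number of independent copies is infinitely divisible. It equals $\pm(-1)^t$ with probability $2\e^{-3/2}I_1(3/2)>0.43$, where $I_1$ is the modified Bessel function. Lemma \ref{lem:inS} gives $\beta_n(Q,\alpha)\le\alpha/0.43<\e\alpha$.

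\section{Discussion}\label{sec:discussion}

A rejection by a portmanteau test is evidence of nonlinearity only under some restriction on the linear model, as Corollary \ref{cor:scale} shows. The decay that is needed turns out to be much weaker than the usual condition $s\ge1$. The mixed statistic $T_m$ has a pivotal limit once $s>1/4$, and the autocorrelations of the squared residuals need only $s>1/8$. The construction \eqref{eq:twins} explains the thresholds. Coefficients at lags beyond the sample act as a second, independent source of noise, and the rates in Theorem \ref{thm:rate} show that nothing worse can occur.

Several limitations remain. Section \ref{sec:stat} assumes moments of all orders, which excludes Student's $t$ innovations and the usual \textsc{garch} alternatives. Its residuals use only half of the sample, although the same proof allows $p$ to be any smaller fixed fraction of $n$. We have not studied finite-sample performance. Section \ref{sec:envelope} needs no moments under the null hypothesis, but its tests depend on the alternative and serve as a benchmark. We have also not decided whether a Gaussian \textsc{garch} process lies in $\mathcal S$. In either case, no test of level $\alpha$ on $\mathcal L$ has power above $\e\alpha$ against it.

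\end{document}
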